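# On the Complexity of Left-Deep Join Ordering with Cross Products for Acyclic and Nearly Acyclic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** For tree queries, the cheapest left-deep processing tree without cross products can be found in polynomial time [5, 7]. Cluet and Moerkotte showed that admitting cross products makes the problem NP-complete even for stars [3]. We determine how much harder it becomes. Throughout, the cost is the sum of the intermediate result sizes, and selectivities are independent.

We first admit all cross products. If every connected subquery of a tree query with $n$ relations has size at least $m>1$, an optimal left-deep tree can be found in time $(2n)^{\log_m \mathrm{OPT}}$, up to a polynomial factor. For $m=2$ and polynomially bounded optimal cost, this is $n^{O(\log n)}$. Under the Exponential Time Hypothesis (ETH), and with rational size estimates, $n^{o(\log n)}$ is impossible. Under ETH, this case is therefore neither polynomial nor NP-hard.

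We then admit at most $c$ cross products and drop the assumption on sizes. For a query graph with $\beta$ independent cycles, the cheapest such left-deep tree can be found in time $n^{O(\beta+c)}$, again up to a polynomial factor. Under ETH, the exponent must grow linearly in $\beta+c$, even on the subdivisions of any prescribed graph. If $c$ is part of the input, the problem is NP-complete for chain queries.

## 1 Introduction

Two exact methods dominate the theory of left-deep join ordering. Dynamic programming [14] handles every query but takes exponential time. The rank-based method of Ibaraki and Kameda [5] and of Krishnamurthy, Boral and Zaniolo [7] takes polynomial time, but needs an acyclic query graph and forbids cross products. Both restrictions matter. For cyclic queries, the method has to be applied heuristically to a spanning tree [7], and the cheapest plan may well contain a cross product [10].

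Cluet and Moerkotte asked whether dynamic programming can be beaten on tree queries when cross products are admitted [3]. They proved NP-completeness for stars. They also sketched an algorithm for stars that is exponential only in the number of cross products. Scheufele and Moerkotte gave two algorithms for chains, one without a polynomial time bound and one whose optimality they conjectured [13]. Other work concerns the hardness of approximation [2], bushy trees for pure products [11, 13], and bushy trees without cross products for special graphs [16]. We are not aware of an earlier polynomial algorithm for all tree queries with one cross product, or for all queries with one cycle.

We show that on every tree query the exponent depends only on the *width* of an optimal plan. This is the largest number of unconnected factors in one intermediate result. A plan of width two may contain linearly many cross products. The width is small unless some subquery is tiny or the optimal plan is very expensive. For example, if all connected subqueries have at least $m>1$ tuples and the optimal cost is at most a fixed power of $m$, the problem is polynomial. If they have at least two tuples and the optimal cost is polynomial in $n$, it is quasi-polynomial, and we prove a matching lower bound under ETH.

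An optimizer may instead impose a limit $c$ on the number of cross products. We give an algorithm that is polynomial for every fixed $c$ and every fixed number $\beta$ of independent cycles, whatever the sizes and selectivities. Both restrictions of the rank-based method can thus be relaxed at once. Under ETH, the order $\beta+c$ of the exponent is optimal.

Both algorithms rest on a replacement theorem: an optimal order for a part of the query stays optimal when it has to be interleaved with unrelated joins. For jobs with fixed parameters under precedence constraints, such results are due to Sidney [15] and to Monma and Sidney [9]. We need the case in which the effect of a relation depends on which relations precede it. Our proof follows Sidney's idea of splitting off a prefix of extreme rank. Fokkink, Lidbetter and Végh combined that idea with submodularity for a different objective [4].

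Section 2 fixes the notation and proves the replacement theorem. Section 3 treats unrestricted cross products, and Sect. 4 treats a bounded number of them. Section 5 lists open questions.

## 2 Preliminaries and First Results

### 2.1 The Join-Ordering Problem

A query is a connected graph $G=(V,E)$ on $n\ge2$ relations. Each relation $v$ has a rational size $n_v\ge1$, and each edge $e$ has a rational selectivity $0<f_e<1$. We write $L$ for the length of the input in bits and $\|S\|$ for the number of elements of a set $S$. The size of the subquery $S\subseteq V$ is
$$|S|:=\prod_{v\in S}n_v\prod_{e\in E,\ e\subseteq S}f_e .$$
A left-deep tree is a sequence $s=s_1\ldots s_n$ of all relations. As in [3], it costs
$$C_{out}(s):=\sum_{i=2}^n|\{s_1,\ldots,s_i\}| .$$
The minimum over all sequences is OPT. For $i\ge2$, the relation $s_i$ is joined by a *cross product* if none of its neighbors precedes it.

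**Definition 1.** The *width* of a sequence is the largest number of components of a subgraph induced by one of its prefixes. A *shore* is a nonempty set $D\subsetneq V$ such that $G[D]$ and $G-D$ are connected. We denote the number of shores by $\mu$, and put $\beta:=\|E\|-n+1$.

A tree has $\mu=2(n-1)$. In general, at most $\beta+1$ edges leave a shore, so $\mu\le2\|E\|^{\beta+1}$.

Our lower bounds start from the NP-complete problem Exact Cover. Given $N$ subsets of a universe with at most $N$ elements, it asks whether some of them partition the universe. ETH states that, for some $\varepsilon>0$, 3SAT with $N$ variables cannot be decided in time $O(2^{\varepsilon N})$. By the sparsification lemma [6] and the usual linear-size reduction, ETH yields a constant $\gamma>0$ such that Exact Cover cannot be decided in time $O(2^{\gamma N})$.

### 2.2 Strings, Ranks, and Shuffles

A *job* is a pair $(T,C)$ of positive reals, and a *string* is a finite sequence of jobs. The empty string has $T=1$ and $C=0$. Further,
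$$T(xy)=T(x)T(y),\qquad C(xy)=C(x)+T(x)C(y).$$
For nonempty $x$, let $rank(x):=(T(x)-1)/C(x)$. Direct calculation gives
$$C(axyb)-C(ayxb)=T(a)C(x)C(y)\,\bigl(rank(x)-rank(y)\bigr),\tag{1}$$
$$rank(xy)=\frac{C(x)\,rank(x)+T(x)C(y)\,rank(y)}{C(x)+T(x)C(y)} .\tag{2}$$
Equation (1) is the adjacent sequence interchange property. Equation (2) says that $rank(xy)$ is an average of $rank(x)$ and $rank(y)$ with positive weights.

A *shuffle* of $x_1,\ldots,x_d$ interleaves these strings and keeps the order within each. Let $M(x_1,\ldots,x_d)$ be the least cost $C$ of a shuffle.

To cut a string into *blocks*, start with its single jobs as pieces. As long as possible, fuse two consecutive pieces $x,y$ with $rank(x)>rank(y)$. The resulting blocks have nondecreasing ranks.

**Lemma 2 (Monma and Sidney [8]).** *Every arrangement of the blocks of $x_1,\ldots,x_d$ by nondecreasing rank that keeps the order within each string is a cheapest shuffle.*

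*Proof.* Some cheapest shuffle keeps all current pieces contiguous. Indeed, suppose that $x$ and $y$ are about to be fused and are separated by a nonempty string $z$ of pieces from other strings. Then $rank(z)\le rank(x)$ or $rank(z)\ge rank(y)$. By (1), $z$ can be exchanged with $x$ or with $y$ at no loss. After the last fusion, (1) shows that the sorted arrangements are cheapest among all permutations of the blocks. ∎

**Definition 3.** We write $x\preceq y$ if $M(x,z)\le M(y,z)$ for every string $z$.

Taking $z$ empty shows that $x\preceq y$ implies $C(x)\le C(y)$. It also implies $M(x,z_1,\ldots,z_d)\le M(y,z_1,\ldots,z_d)$: take for $z$ a cheapest shuffle of the right-hand side with $y$ deleted.

**Lemma 4.** *Let $x$ and $y$ be nonempty strings.*

*(a) If no nonempty suffix of $x$ has larger rank than a nonempty prefix of $y$, then $M(xy,z)=M(x,y,z)$ for all $z$.*

*(b) Let $T(x)=T(y)$, $C(x)\le C(y)$ and $r=rank(x)$. Suppose that $y$ is a single block, or that $r\ne0$ and $0<rank(b)/r\le1$ for all blocks $b$ of $y$. Then $x\preceq y$.*

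*Proof.* (a) The last block of $x$ has rank at most that of the first block of $y$. By Lemma 2, some cheapest shuffle of $x,y,z$ places all of $x$ before $y$.

(b) If $y$ is a single block, it is contiguous in some cheapest shuffle with $z$, and we substitute $x$ for it.

Otherwise, replace each block $b$ by the job $(T(b),(T(b)-1)/r)$. Its cost is $C(b)\,rank(b)/r$, which lies in $(0,C(b)]$. By Lemma 2, the new string $y'$ satisfies $M(y',z)\le M(y,z)$. All jobs of $y'$ have rank $r$, so $y'$ is contiguous in some cheapest shuffle with $z$. Moreover, $T(y')=T(x)$ and $rank(y')=r\neq0$, which gives $C(y')=C(x)$. Hence we may substitute $x$ for $y'$. ∎

### 2.3 The Replacement Theorem

**Definition 5.** A *system* is a finite partially ordered set $U$ together with a positive function $g$ on its subsets such that $g(\emptyset)=1$ and
$$g(S\cap X)\,g(S\cup X)\le g(S)\,g(X)\qquad\text{for all }S,X\subseteq U.\tag{3}$$
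An *order* of the system is a linear extension of $U$. An order with prefix sets $\emptyset=S_0,S_1,\ldots$ is identified with the string of jobs $(t_i,t_i)$, where $t_i=g(S_i)/g(S_{i-1})$. An order $s$ is *dominant* if $s\preceq s'$ for every order $s'$.

Thus $T(s)=g(U)$ and $C(s)=\sum_{i\ge1}g(S_i)$. For a fixed way of interleaving $s$ with a string $z$, the cost is a linear combination of the values $g(S_i)$. The coefficients do not depend on $g$, and they are positive for $i\geq1$.

**Lemma 6.** *Every system has a dominant order.*

*Proof.* We use induction on $\|U\|$, the case $\|U\|\le1$ being trivial.

Call $X$ a *cut* if it is the set of a nonempty proper prefix of some order. A cut defines two smaller systems: $g$ on $X$, and $S\mapsto g(S\cup X)/g(X)$ on $U\setminus X$. Fix dominant orders $x$ and $y$ for them. Then $xy$ is an order of $U$, and its string is the concatenation of their strings.

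Let $s$ be any order. Let $s'$ and $s''$ be its restrictions to $X$ and $U\setminus X$, read as strings of the smaller systems. In a shuffle of $s$ with $z$, replace each job of $s$ by its counterpart in $s'$ or $s''$. This replaces each value $g(S_i)$ by $g(S_i\cap X)g(S_i\cup X)/g(X)$, which is no larger by (3). Therefore
$$M(s,z)\ge M(s',s'',z)\ge M(x,y,z).$$
Call $X$ *good* if $x$ and $y$ satisfy the hypothesis of Lemma 4(a). In that case $xy$ is dominant.

Now assume that no cut is good. We first claim that
$$g(X)>\min(1,g(U))\qquad\text{for every cut }X.\tag{4}$$
Otherwise, take a cut $X$ minimizing $g$. Every suffix of $x$ has $T\le1$ and every prefix of $y$ has $T\ge1$, so $X$ is good.

Let $s^*$ be a cheapest order, let $r$ be its rank, and let $s$ be any order. We show that Lemma 4(b) yields $s^*\preceq s$.

*Case $g(U)=1$.* By (2), the first block of $s$ has rank at most $rank(s)=0$, and hence $T\le1$. By (4), this block is all of $s$.

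*Case $g(U)<1$.* Among the nonempty prefixes of all orders, let $p$ have the least rank $\rho$. Then $\rho\le r<0$.

Suppose that the set $X$ of $p$ is a cut. Since $T(x)=T(p)<1$ and $C(x)\le C(p)$, we have $rank(x)\le\rho$, and so $rank(x)=\rho$. All nonempty prefixes of $xy$ have rank at least $\rho$. By (2), the nonempty suffixes of $x$ have rank at most $\rho$, and the nonempty prefixes of $y$ have rank at least $\rho$. So $X$ is good, a contradiction.

Hence $p$ is a complete order and $\rho=r$. The first block of $s$ thus has rank at least $r$. By (4), its last block has $T<1$. All blocks of $s$ therefore have ranks in $[r,0)$.

*Case $g(U)>1$.* Among the nonempty suffixes of all orders, let $q$ have the largest rank $\rho$. Then $\rho\ge r>0$.

Suppose that $q$ is preceded by a cut $X$. Since $T(y)=T(q)>1$ and $C(y)\le C(q)$, we have $rank(y)=\rho$. All nonempty suffixes of $xy$ have rank at most $\rho$, so (2) again makes $X$ good.

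Hence $q$ is a complete order and $\rho=r$. The last block of $s$ thus has rank at most $r$. By (4), its first block has $T>1$. All blocks of $s$ therefore have ranks in $(0,r]$. ∎

**Theorem 7.** *If an order $s$ of a system minimizes $M(s,z)$ for one string $z$, then $s$ is dominant. In particular, every cheapest order is dominant.*

*Proof.* Let $d(S)$ count the indices $i$ with $s_{i+1}\in S$ and $s_i\notin S$. This is the cut function of a directed path, so it is submodular. It vanishes exactly on the prefix sets of $s$. For $\varepsilon>0$, the function $g_\varepsilon(S):=g(S)(1+\varepsilon)^{d(S)}$ therefore satisfies (3).

Passing from $g$ to $g_\varepsilon$ leaves the string of $s$ unchanged. It makes every shuffle of any other order with $z$ strictly more expensive. So $s$ is the only minimizer of $M(\cdot,z)$ under $g_\varepsilon$. By Lemma 6, it is dominant under $g_\varepsilon$. The inequalities expressing dominance are preserved as $\varepsilon$ tends to $0$. ∎

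## 3 Tree Queries with Unrestricted Cross Products

### 3.1 An Algorithm

For $S\subseteq U\subseteq V$, define
$$g_U(S):=\frac{|S\cup(V\setminus U)|}{|V\setminus U|}.$$
This function satisfies (3). Indeed, the relation sizes contribute equally to both sides, and each selectivity occurs at least as often on the left as on the right. For disjoint sets $P,S\subseteq V$ we have
$$|P\cup S|=|P|\prod_{U}g_U(S\cap U),\tag{5}$$
where $U$ ranges over the components of $G-P$. If $P$ is the set of a nonempty prefix of a sequence $s$, we call these components *residues* of $s$.

The following procedure has two parameters. The first is a family $\mathcal F$ of connected sets with a polynomial membership test. The second is an acyclic orientation of some edges of $G$, which is needed only in Sect. 4. A sequence is *admissible* if all oriented edges point forward in it. The arcs inside a set $U$, together with $g_U$, make $U$ a system.

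**Procedure** $Best(U)$. Results are stored, so that each set is processed once.

1. If $U\ne V$ and $U\notin\mathcal F$, fail.
2. For each $v\in U$ with no incoming arc from $U$, call $Best$ on the components of $G[U]-v$. If no call fails, form a candidate: $v$, followed by a cheapest shuffle of the returned orders (Lemma 2).
3. Return a cheapest candidate, or fail if there is none. Costs are measured by $C_{out}$ if $U=V$, and in the system $g_U$ otherwise.

Each processed set takes $L^{O(1)}$ time. Every returned order respects the arcs inside its set.

**Lemma 8.** *If some cheapest admissible sequence $s$ has all its residues in $\mathcal F$, then $Best(V)$ returns a cheapest admissible sequence.*

*Proof.* Let $U$ be a residue belonging to the prefix set $P$. By (5), the joins after $P$ cost $|P|$ times the cost of a shuffle of two strings. One is the restriction $s|_U$, read in $g_U$. The other is the string $z$ of the relations outside $P\cup U$.

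All edges leaving $U$ end in $P$. Hence any order of $U$, shuffled with $z$ in any way, is an admissible continuation of the prefix. It follows that $s|_U$ minimizes $M(\cdot,z)$. By Theorem 7, $s|_U$ is a cheapest order of $U$.

We now show by induction on $\|U\|$ that $Best(U)$ returns a cheapest order for every residue $U$. Let $v$ be the first relation of $s|_U$. The components of $G[U]-v$ are residues belonging to the prefix that ends in $v$. The orders returned for them are cheapest by induction, and hence dominant by Theorem 7. By (5), the candidate for $v$ costs no more than $s|_U$.

The same step, with $v=s_1$, applies to $U=V$. ∎

It remains to choose a small family $\mathcal F$. On trees, ours consists of the subtrees with few outgoing edges. A similar restriction is used for search trees in [1].

**Theorem 9.** *Given a query and a number $w$ such that some optimal sequence has width at most $w$, an optimal sequence can be computed in time $\mu^wL^{O(1)}$. For tree queries, this is at most $(2n)^wL^{O(1)}$.*

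*Proof.* Orient no edge. Let $\mathcal F$ consist of the connected sets $U\subsetneq V$ for which $G-U$ has at most $w$ components.

Let $U$ be a residue, with prefix set $P$, of a sequence of width at most $w$. Since $G$ is connected, each component of $G-U$ contains a neighbor of $U$. This neighbor lies in $P$, so the component contains a whole component of $G[P]$. Hence $U\in\mathcal F$, and Lemma 8 applies.

For connected $U$, each component $D$ of $G-U$ is a shore, because all other components are adjacent to $U$. A member of $\mathcal F$ is thus the complement of a union of at most $w$ shores. Hence $\|\mathcal F\|\le\mu^w$. ∎

For a chain, $w=2$ already puts every connected proper subset into $\mathcal F$, so no assumption on the width is needed there. The procedure is then close in spirit to the second algorithm of [13].

The width need not be known in advance if subqueries are not too small.

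**Corollary 10.** *Given a query and a number $m>1$ such that every nonempty connected subquery has size at least $m$, an optimal sequence can be computed in time $\mu^{\log_m\mathrm{OPT}}L^{O(1)}$.*

*Proof.* Sizes multiply over components. So for $w\geq 1$, a sequence of width greater than $w$ costs at least $m^{w+1}$.

Run the algorithm for $w=1,2,\ldots$ until it returns a sequence of cost below $m^{w+1}$, or until $w=n$. At that point all optimal sequences have width at most $w$, so the result is optimal. By Theorem 9, the loop stops no later than at $w=\lfloor\log_m\mathrm{OPT}\rfloor$. ∎

Since $\mu$ is polynomial for fixed $\beta$, the corollary covers queries with a fixed number of cycles as well.

### 3.2 A Matching Lower Bound

The logarithm in the exponent cannot be avoided. The proof below uses fractional relation sizes, such as arise from estimates after selections. Its grouping step is the standard one from lower bounds for $k$-SUM [12].

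**Theorem 11.** *Consider the tree queries in which every nonempty subquery has size at least $2$, while OPT and all relation sizes are at most $n^6$. For these queries, an optimal sequence can be computed in time $n^{O(\log n)}L^{O(1)}$. Under ETH, it cannot be computed in time $n^{o(\log n)}L^{O(1)}$.*

*Proof.* The upper bound follows from Corollary 10. For the lower bound, take an instance of Exact Cover with universe $\{0,\ldots,\nu-1\}$. Pad it with empty sets so that $N=k^2$, and split the sets into groups $0,\ldots,k-1$ of $k$ sets each.

*The numbers.* An *item* is a group together with a subfamily of that group. Let $I$ be the set of the $k2^k$ items. Put $\lambda:=N+1$ and $Z:=(k+1)\lambda^{\nu+k}$. For an item $i$ of group $j$ with subfamily $\mathcal A$, define
$$x_i:=3+\frac1Z\Bigl(\lambda^{\nu+j}+\sum_{A\in\mathcal A}\sum_{a\in A}\lambda^a\Bigr),\qquad y:=3k+\frac1Z\sum_{a=0}^{\nu+k-1}\lambda^a .$$
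For $J\subseteq I$, let $x(J):=\sum_{i\in J}x_i$ and $d(J):=x(J)-y$. Then $d(J)$ is an integer multiple of $1/Z$.

We have $3\le x_i<3+\frac1{k+1}$ and $3k\le y<3k+1$. So $d(J)=0$ forces $\|J\|=k$. Adding $k$ items produces no carry in base $\lambda$. Hence $d(J)=0$ if and only if $J$ has one item from each group and these items form an exact cover.

*The query.* We use real numbers first and round them at the end. The center $R_0$ has size $n_0:=4\exp(y)$. For each item $i$, put $\sigma_i:=\exp(x_i)>20$ and $t_i:=x_i-1\in[2,3)$. Attach an *arm* $R_0-u_i-v_i$ with
$$n_{u_i}:=\sigma_it_i,\quad n_{v_i}:=\sigma_i-2,\quad f_{R_0u_i}:=\frac1{\sigma_i},\quad f_{u_iv_i}:=\frac1{t_i(\sigma_i-2)} .$$
Attach one more arm $R_0-u_*-v_*$. Both its relations have size $W:=n_0(3+x(I))$, and its selectivities are $f_{R_0u_*}:=1/2$ and $f_{u_*v_*}:=2/W^2$. The arms contribute the following factors to the size of a subquery.

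| | only $u$ | only $v$ | both |
|---|---|---|---|
| arm $i$, $R_0$ absent | $\sigma_it_i$ | $\sigma_i-2$ | $\sigma_i$ |
| arm $i$, $R_0$ present | $t_i$ | $\sigma_i-2$ | $1$ |
| arm $*$, $R_0$ absent | $W$ | $W$ | $2$ |
| arm $*$, $R_0$ present | $W/2$ | $W$ | $1$ |

In particular, every nonempty subquery has size at least $2$. Put $C^*:=n_0(2+x(I)-y)-2$.

*Standard sequences.* For $J\subseteq I$, consider the sequence that joins $u_*v_*$, then the pairs $v_iu_i$ for $i\in J$, then $R_0$, and then the pairs $u_iv_i$ for $i\notin J$. Write $d=d(J)$ and
$$P:=\prod_{i\in J}\sigma_i=\frac{n_0\exp(d)}{4}.$$
A pair before $R_0$ has $T=\sigma_i$ and $C=2(\sigma_i-1)$. The costs before $R_0$ therefore telescope to $2+4(P-1)$. The remaining joins cost $n_0(1+x(I\setminus J))$. The total is
$$C^*+n_0\bigl(\exp(d)-1-d\bigr).\tag{6}$$
If an exact cover exists, then $\mathrm{OPT}\le C^*$. If none exists, every $J$ has $d\ge1/Z$ or $d\le-1/Z$. Then (6) is at least $C^*+n_0/(3Z^2)\ge C^*+1/Z^2$.

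*Arbitrary sequences.* We show that every sequence costs at least (6) for some $J$, or more than $C^*+1$.

A sequence that does not begin with the two relations $u_*,v_*$ has a prefix of length at least two containing exactly one of them. This prefix has size at least $W>C^*+1$. So assume that the sequence begins with them.

Let $J$ be the set of items with both relations before $R_0$, and let $B$ be the set of those with exactly one. Define $d$ and $P$ from $J$ as above. By the table, the two joins of any other item $i$ cost at least $n_0(t_i+1)=n_0x_i$ together.

Suppose that $B=\emptyset$. Before $R_0$, each arm of $J$ forms a single block in either of its two orders, because its first factor exceeds its second. This block has $T=\sigma_i$ and $C\ge2(\sigma_i-1)$. By Lemma 2, the cost before $R_0$ is at least $2+4(P-1)$. Joining $R_0$ costs $n_0$. So the total is at least (6).

Suppose that $B\ne\emptyset$. The last result before $R_0$ has size at least $2\cdot18\cdot P=9n_0\exp(d)$. Joining $R_0$ costs at least $n_0\prod_{i\in B}t_i\ge n_0\sum_{i\in B}t_i$. Completing an arm of $B$ costs at least $n_0$. The total is therefore at least
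$$n_0\bigl(9\exp(d)-d+x(I)-y\bigr).$$
Since $9\exp(d)-d\ge1+\ln9>3$ for all $d$, this exceeds $C^*+1$.

Thus $\mathrm{OPT}\le C^*$ if an exact cover exists, and $\mathrm{OPT}\ge C^*+1/Z^2$ otherwise.

*Rounding and size.* Round all sizes and selectivities upwards to rationals, with relative error at most $\eta:=1/(16nWZ^2)$. This takes $k^{O(1)}$ bits and time per number. No subquery shrinks, and each cost grows by a factor of at most $(1+\eta)^{2n}\le1+4n\eta$. In the positive case we now have $\mathrm{OPT}\le C^*+1/(4Z^2)$, so the two cases remain separated.

The query has $n=2k2^k+3$ relations, and $W=O(n\exp(3k))=O(n^{5.4})$. Before rounding, all relation sizes are at most $W$, and so is the cost of the standard sequence for $J=\emptyset$. For large $k$, the query therefore belongs to the stated class. An algorithm with running time $n^{o(\log n)}L^{O(1)}$ would decide Exact Cover in time $2^{o(k^2)}=2^{o(N)}$. ∎

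Under ETH, the problem for this class is not NP-hard either, since otherwise 3SAT could be decided in quasi-polynomial time.

## 4 Few Cycles and Few Cross Products

Denote by *LD-$c$* the problem of finding a cheapest sequence among those with at most $c$ cross products. Sizes and selectivities are now arbitrary. Theorem 9 does not solve this problem, because it concerns sequences that are optimal among all sequences. The oriented version of our procedure does solve it.

### 4.1 An Algorithm

**Theorem 12.** *LD-$c$ can be solved in time $n^{O(\beta+c)}L^{O(1)}$.*

*Proof.* Let $k:=\beta+c$. A *pattern* is an acyclic orientation of $G$ together with a rooted spanning forest that has at most $c+1$ trees and whose edges point away from the roots. At most $k$ edges lie outside the forest. A pattern is determined by the roots and by these edges with their directions. All patterns can thus be listed by testing at most $n^{c+1}(2\|E\|+1)^k$ choices.

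In a sequence that is admissible for a pattern, only roots can lack an earlier neighbor. The first relation is one of them, so there are at most $c$ cross products.

Conversely, take a sequence with at most $c$ cross products. Orient all edges forward, and let each relation that has an earlier neighbor choose one as its parent. This gives a pattern for which the sequence is admissible.

It therefore suffices to run $Best(V)$ for every pattern, with all connected sets in $\mathcal F$, and to keep the cheapest result. This is correct by Lemma 8.

We finally count the sets $U$ processed for one pattern. Each is connected. Each is also closed under outgoing arcs, since this property survives both the removal of a relation without incoming arc and the passage to a component. So $U$ is the disjoint union of the complete subtrees below those of its members that have no parent in $U$. Only non-forest edges can connect two of these subtrees. Hence there are at most $k+1$ of them, and at most $n^{k+1}$ sets are processed. ∎

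For $\beta=c=0$, this is the polynomial case of [5, 7], though with a larger polynomial. For stars, a bound of this form appears in [3].

### 4.2 A Matching Lower Bound

A *subdivision* of a graph $H$ is obtained by replacing edges with paths. This does not change $\beta$. The next reduction balances a product of primes against its reciprocal, an idea taken from [3]. The new element is that each cycle or cross product selects one of many factors.

**Lemma 13.** *Let $H$ be a connected graph with $n_H\ge2$ nodes, let $c\ge0$, and let $k:=\beta(H)+c\ge2$. From an instance of Exact Cover with $N$ sets, one can construct in time $(n_H+c+N)^{O(1)}2^{O(N/k)}$ a number $C^*$ and a query with integer sizes on a subdivision of $H$ with the following property. An exact cover exists if and only if some sequence with at most $c$ cross products costs at most $C^*$.*

*Proof.* Assign the first primes to the elements of the universe, and let $\theta$ be their product. The value of a set is the product of its primes. The value of a family is the product of the values of its sets.

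Split the sets into $k-1$ groups of at most $\lceil N/(k-1)\rceil$ sets. Let $1=p_{i,1}<\dots<p_{i,\ell_i}$ be the distinct values of the subfamilies of group $i$. Each divides $p_{i,\ell_i}$. An exact cover exists if and only if $\prod_ip_{i,j_i}=\theta$ for some indices $j_i$.

*The graph.* Take a spanning tree of $H$ and subdivide one of its edges by nodes $w_1,\ldots,w_{2c}$. Remove the edges $w_1w_2,w_3w_4,\ldots,w_{2c-1}w_{2c}$ from the tree. This leaves $c+1$ trees, called *hubs*, each containing an edge. Exactly $k$ edges of the subdivided graph lie outside the hubs. We replace them with paths, called *links*.

A *gate* is a pair of adjacent relations. Choose one edge of each hub as a gate. For $i<k$, the new nodes of link $i$ form a left gate, an *interior*, and a right gate, in this order. The new nodes of link $k$ form just two gates.

Number the gates from $0$ to $h:=c+2k$ in the following order:

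1. the hub gates;
2. the left gates;
3. the first gate of link $k$, whose number is $\alpha:=c+k$;
4. the right gates;
5. the second gate of link $k$.

For the moment, all sizes and selectivities not specified below are $1$.

*The interiors.* Fix a link $i<k$ and omit the index $i$. From left to right, its interior is the path
$$v_1,v_1',v_1'',v_2,v_2',v_2'',\ldots,v_\ell,\qquad\text{with}\quad n_{v_j}:=\frac{p_\ell}{p_j},\quad f_{v_j'v_j''}:=\frac{p_j^2}{p_\ell\,p_{j+1}} .$$
Each triple $v_j,v'_j,v''_j$ has size $p_j/p_{j+1}$. So the segment before $v_j$ has size $1/p_j$, the whole interior has size $1/p_\ell$, and the interior without $v_j$ has size $p_j/p_\ell^2$.

Now let $S$ be an initial segment of the interior. Let $S'\supseteq S$ be the interior minus an interval, which may be empty. Let $j$ be the least index with $v_j\notin S$, or $j=\ell$ if there is none. Then
$$|S|\ge\frac1{p_j},\qquad |S'|\ge\frac{p_j}{p_\ell^2}.\tag{7}$$
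The first inequality holds because omitting primed relations only removes selectivities. For the same reason, $|S'|\ge1/p_\ell\ge p_j/p_\ell^2$ if $S'$ contains all of $v_1,\ldots,v_\ell$. Otherwise, $S'$ misses exactly $v_a,\ldots,v_b$ among them, where $j\le a\le b$. The segment from $v_a$ to $v_b$ has size $p_ap_\ell/p_b^2\le p_\ell/p_j$. Dividing $1/p_\ell$ by this size gives the second inequality.

*The gates.* The *weight* of a subquery is the product of the sizes of its intersections with the interiors. Let $\Gamma$ be the product of all sizes and all inverse selectivities in the interiors, rounded up to an integer. Every weight lies in $[1/\Gamma,\Gamma]$. Put
$$K:=2(\theta+1)n\Gamma,\qquad C^*:=2K\theta+n\Gamma,\qquad D:=2\Gamma C^*,$$
$$\kappa_0:=D^{h+1},\qquad\kappa_\alpha:=K\theta^2,\qquad\kappa_h:=K\prod_ip_{i,\ell_i}^2,$$
and $\kappa_j:=1$ for all other $j$. Both relations of gate $j$ have size $B_j:=\kappa_jD^j$. The edge between them has selectivity $1/(DB_j^2)$.

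A gate is *open* if exactly one of its relations has been joined, and *passed* if both have. The size of a prefix is its weight, multiplied by $B_j$ for each open gate $j$ and by $1/D$ for each passed gate.

*From a cover to a sequence.* Let $\prod_ip_{i,j_i}=\theta$. Pass the gates in the order of their numbers, as follows.

1. Join the hubs one after another. Start each with its gate and continue along its edges.
2. For each $i<k$, join the left gate and the segment before $v_{j_i}$.
3. Join gate $\alpha$.
4. For each $i<k$, join the right gate and, from right to left, the segment after $v_{j_i}$.
5. Join gate $h$, and then the remaining relations $v_{j_i}$.

This sequence has $c$ cross products. Opening gate $\alpha$ costs $K\theta$, and so does opening gate $h$. Every other prefix of length at least two has size at most $\Gamma$. The total is at most $C^*$.

*From a sequence to a cover.* Take a sequence with at most $c$ cross products and cost at most $C^*$.

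A prefix in which gate $0$ is open has size at least $D/\Gamma>C^*$. So the sequence begins with the two relations of gate $0$. Likewise, opening a gate $j\ge1$ while fewer than $j$ gates are passed costs at least $D/\Gamma$. By induction, the gates are opened in the order of their numbers, and each is passed before the next one is opened.

In particular, every hub is entered before any gate of a link is opened. The first relation joined from each hub thus has no earlier neighbor. These $c+1$ relations use up the start of the sequence and all its cross products. Consequently, every joined relation of a link is connected to a hub through joined relations.

When gate $\alpha$ is opened, no right gate has been touched, so the joined part of each interior is an initial segment. When gate $h$ is opened, the missing part of each interior is an interval. By (7), there are indices $j_i$ such that, with $P:=\prod_ip_{i,j_i}$, these two steps cost at least
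$$\frac{K\theta^2}{P}+KP=2K\theta+K\,\frac{(P-\theta)^2}{P}.$$
For a positive integer $P\ne\theta$, the last term is at least $K/(\theta+1)>n\Gamma$. Hence $P=\theta$.

*Selectivities below one.* Let $\Delta$ be the product of the denominators of all selectivities. Every cost above $C^*$ is at least $C^*+1/\Delta$. Replace each selectivity $1$ by $1-\eta$, where $\eta:=1/(2\|E\|\Delta(C^*+1))$. This multiplies each cost by a factor between $1-\|E\|\eta$ and $1$, so no cost crosses the bound $C^*$.

Finally, we have $n=O(n_H+c+k2^{\lceil N/(k-1)\rceil})$, and all numbers have $(n+N)^{O(1)}$ bits. ∎

**Theorem 14.** *Under ETH, there are constants $\delta>0$ and $k_0$ with the following property. For every connected graph $H$ with at least one edge and every $c$ with $\beta(H)+c\ge k_0$, the problem LD-$c$ on subdivisions of $H$ cannot be solved in time $O(L^{\delta(\beta(H)+c)})$.*

*Proof.* Fix $H$ and $c$, and let $k:=\beta(H)+c$. For large $N$, the construction of Lemma 13 and the evaluation of a sequence take time at most $2^{aN/k}$, where $a$ is an absolute constant. In particular, $L\le2^{aN/k}$. Choose $\delta:=\gamma/a$ and $k_0\ge\max(2,a/\gamma)$. An algorithm with the stated running time would then decide Exact Cover in time $O(2^{\gamma N})$. ∎

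**Corollary 15.** *Given a chain query, a number $c$ and a cost bound, it is NP-complete to decide whether some sequence with at most $c$ cross products meets the bound.*

*Proof.* A sequence can be checked in polynomial time. For hardness, apply Lemma 13 with $H$ a single edge and $c=N+1$. ∎

In view of the remark after Theorem 9, it is the limit on cross products that makes chains hard.

## 5 Conclusion and Future Work

For $C_{out}$, cross products make tree queries hard only if every optimal plan holds many unconnected factors at once. With subquery sizes of at least two and polynomial optimal cost, the complexity is $n^{\Theta(\log n)}$ under ETH. With a limit of $c$ cross products, each cycle and each cross product adds a constant to the exponent, and under ETH this is unavoidable.

The constants in our upper and lower exponents do not match. We also do not know whether the lower bound of Theorem 11 holds for integer relation sizes. Corollary 10 says nothing about queries with a subquery of size one or less, for which only the width bound of Theorem 9 remains. Finally, it would be useful to know whether Theorem 12 extends to plans with a bounded number of bushy joins.

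## References

1. Berendsohn, B., Kozma, L.: Splay Trees on Trees. Proc. ACM-SIAM Symp. on Discrete Algorithms (SODA) (2022)
2. Chatterji, S., Evani, S., Ganguly, S., Yemmanuru, M.: On the Complexity of Approximate Query Optimization. Proc. ACM Symp. on Principles of Database Systems (PODS) (2002)
3. Cluet, S., Moerkotte, G.: On the Complexity of Generating Optimal Left-Deep Processing Trees with Cross Products. Proc. Int. Conf. on Database Theory (ICDT) (1995) 54–67
4. Fokkink, R., Lidbetter, T., Végh, L.: On Submodular Search and Machine Scheduling. Math. Oper. Res. **44** (2019)
5. Ibaraki, T., Kameda, T.: On the Optimal Nesting Order for Computing N-Relational Joins. ACM Trans. on Database Systems **9** (1984) 482–502
6. Impagliazzo, R., Paturi, R., Zane, F.: Which Problems Have Strongly Exponential Complexity? J. Comput. Syst. Sci. **63** (2001) 512–530
7. Krishnamurthy, R., Boral, H., Zaniolo, C.: Optimization of Nonrecursive Queries. Proc. Int. Conf. on Very Large Data Bases (VLDB) (1986) 128–137
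8. Monma, C., Sidney, J.: Sequencing with Series-Parallel Precedence Constraints. Math. Oper. Res. **4** (1979) 215–224
9. Monma, C., Sidney, J.: Optimal Sequencing via Modular Decomposition: Characterization of Sequencing Functions. Math. Oper. Res. **12** (1987) 22–31
10. Ono, K., Lohman, G.: Measuring the Complexity of Join Enumeration in Query Optimization. Proc. Int. Conf. on Very Large Data Bases (VLDB) (1990) 314–325
11. Ottavy, M., Ghosh, A., Koiran, P., Newman, A., Schwarzentruber, F., Sullivan, B., Thomassé, S.: Approximation Algorithms for Product Query Optimization. arXiv:2611.24239 (2026)
12. Pătraşcu, M., Williams, R.: On the Possibility of Faster SAT Algorithms. Proc. ACM-SIAM Symp. on Discrete Algorithms (SODA) (2010)
13. Scheufele, W., Moerkotte, G.: On the Complexity of Generating Optimal Plans with Cross Products. Proc. ACM Symp. on Principles of Database Systems (PODS) (1997)
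14. Selinger, P., Astrahan, M., Chamberlin, D., Lorie, R., Price, T.: Access Path Selection in a Relational Database Management System. Proc. ACM SIGMOD Conf. (1979) 23–34
15. Sidney, J.: A Decomposition Algorithm for Sequencing with General Precedence Constraints. Math. Oper. Res. **6** (1981) 190–204
16. Taneja, A., Marcus, R.: Join Order Enumeration and Optimization for Double-Star and Helix Join Graphs. arXiv:2610.15187 (2026)
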